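\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\begin{center}
{\Large\textbf{A Square-Root Law for Clustering\\[3pt] by Unsupervised Binary Trees}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
CUBT and related clustering methods grow a tree by always taking the axis-parallel split that removes the most variance. We study how large this tree must be to fit the data as well as the optimal $k$-means partition. Let $p$ be the dimension, $r=\min(k,p)$, and $\omega$ the fraction of the variance left unexplained by $k$-means. For fixed accuracy and bounded kurtosis, $\exp O(\min\{r,\ \omega r+\sqrt r\log k\})$ leaves always suffice. The exponent is optimal up to a constant when $p\le k^{0.99}$, and up to a factor $\log k$ in general. Even on a mixture of $k$ spherical normal distributions with arbitrarily large separation, the greedy tree can need $\exp\Omega(\sqrt k)$ leaves to explain half of the variance.
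\end{abstract}

\noindent{\em Running Title:} The size of greedy clustering trees.

\section{Introduction}

A partition is easy to interpret when each group is described by a few thresholds on the original variables. A natural way to find one is to imitate CART \cite{cart} and repeatedly cut a group at the variable and threshold that most reduce the within-group sum of squares. This is the forward step of CUBT, the method of Fraiman, Ghattas and Svarc \cite{fgs}. The same criterion drives the clustering trees of Blockeel et al.\ \cite{blockeel} and the DIVCLUS-T method of Chavent et al.\ \cite{chavent}.

Fraiman et al.\ showed that the empirical tree converges to a population tree. This leaves open whether the population tree is a good one. They argue informally that CUBT should succeed when the groups lie in disjoint boxes, they compare it with $k$-means by simulation, and they leave the optimal choice of the stopping parameters open. The comparison with $k$-means in \cite{chavent} is also empirical.

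Trees that compete with $k$-means have since been studied extensively, starting with Dasgupta et al.\ \cite{dfmr}. Gupta et al.\ \cite{gupta} obtain a cost ratio $O(k\log\log k)$ with $k$ leaves. Makarychev and Shan \cite{ms} obtain $O(\delta^{-1}\log^2k\log\log k)$ with $(1+\delta)k$ leaves. These algorithms are given the $k$-means centres in advance. The failures of greedy methods exhibited in \cite{dfmr,ms} also concern trees fitted to a given clustering. Argov and Wagner \cite{spex} propose a method that needs no reference clustering, and bound the conductance of a single cut.

Greedy trees with oblique splits have been analysed in vector quantisation. Nobel \cite{nobel} proved that their distortion tends to zero, and Dasgupta and Freund \cite{df} and Verma et al.\ \cite{verma} gave rates for several oblique rules in terms of a local covariance dimension. Verma et al.\ left the corresponding question for axis-parallel rules unresolved. In supervised learning, Klusowski and Tian \cite{kt} proved an oracle inequality for CART under additive models, while Blanc et al.\ \cite{blanc} constructed targets on which greedy trees are far deeper than necessary. We know of no earlier dimension-free bound that compares the greedy clustering tree itself with $k$-means.

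The purpose of this paper is to give such a bound and to show that it is essentially the best possible. The splitting rule is left exactly as it is. Our findings are the following.
\begin{itemize}
\item[a)] \textbf{Accuracy.} \emph{The greedy tree reaches the $k$-means cost, up to any given fraction of the total variance, with a number of leaves that is bounded independently of the dimension.} Only a bound on the kurtosis of the variables is assumed.
\item[b)] \textbf{Size.} \emph{For tight clusters, the worst-case number of leaves is $\exp(k^{1/2+o(1)})$.} In dimension $p$ it is $k^{\Theta(\sqrt p)}$, for $\log^2k\le p\le k^{0.99}$.
\item[c)] \textbf{Separation.} \emph{Well-separated groups do not prevent this growth.} It occurs when a tree with $k$ leaves explains almost all the variance, and it occurs for spherical normal mixtures.
\item[d)] \textbf{Tuning.} \emph{The results give a value of the stopping parameter that is always sufficient.} They also show that no substantially larger value is.
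\end{itemize}

Section 2 recalls the procedure and explains where the square root comes from. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. The proofs are collected in the Appendix.

\section{Greedy clustering trees}

Let $X=(X(1),\dots,X(p))$ have distribution $P$ and total variance $V=\E\|X-\E X\|^2>0$. We allow $P$ to be an empirical distribution, so both the population and the sample versions of the method are covered. We say that $P$ has \emph{kurtosis at most $\kappa$} if
\[
\E(X(j)-\E X(j))^4\le\kappa\,(\Var X(j))^2\qquad\text{for all }j.
\]
Here $\kappa\ge1$. Logarithms are natural unless a base is shown. The letters $c,C,k_0,r_0$ denote positive absolute constants, whose values may change between occurrences.

A node $t$ is a box with $\alpha_t=P(X\in t)>0$. The subscript $t$ on $P$, $\E$, $\Var$ or $\Cov$ means conditioning on $X\in t$. Put $\Sigma_t=\Cov_t(X)$ and $v_t=\tr\Sigma_t$. The \emph{deviance} of $t$ is $R(t)=\alpha_tv_t$, and the deviance $R(T)$ of a tree is the sum over its leaves. Minkowski's inequality gives $\E\|X-\E X\|^4\le\kappa V^2$. Hence, by Cauchy--Schwarz, any family of disjoint nodes satisfies
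\begin{equation}\label{small}
\sum_t R(t)\le V\Big(\kappa\sum_t\alpha_t\Big)^{1/2}.
\end{equation}

\subsection{Forward step}

A split divides $t$ into $t_l$ and $t_r$ by a rule $x(j)\le a$ or $x(j)<a$. Let $q=P_t(X\in t_l)\in(0,1)$, and let
\[
b=\frac{\mathbf 1\{X\in t_l\}-q}{\sqrt{q(1-q)}}.
\]
The usual decomposition of the variance gives
\[
R(t)-R(t_l)-R(t_r)=\alpha_t\|\E_t(Xb)\|^2 .
\]
We call $\|\E_t(Xb)\|^2$ the \emph{gain} of the split, and write $g_t$ for the largest gain at $t$, with $g_t=0$ if $v_t=0$. Both kinds of inequality are allowed so that the maximum is attained.

A \emph{greedy tree} is a finite tree in which every split has the largest gain at its node. Ties may be broken in any way, and any rule may decide which nodes are split. The tree is \emph{$\theta$-saturated} if $\alpha_tg_t\le\theta V$ at every leaf.

CUBT stops at $t$ if $\alpha_tg_t<\mathit{mindev}\cdot V$ or $\alpha_t<\tau$. Take $\mathit{mindev}=\theta$ and $\tau\le\theta^2/\kappa$. By (\ref{small}), the maximal tree of CUBT is then $\theta$-saturated. It has at most $1+1/\theta$ leaves, because each split removes at least $\theta V$ of the deviance.

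\subsection{Backward step}

CUBT next merges leaves, first by pruning and then by joining. Merging cannot decrease the deviance, so our lower bounds hold for the final partition however this step is done. Our upper bounds concern the maximal tree; Remark \ref{join} explains how to pass from it to $k$ groups.

\subsection{Comparison with $k$-means}

Our benchmark is
\[
W_k=\min_{c_1,\dots,c_k}\E\min_i\|X-c_i\|^2,\qquad k\ge2 .
\]
We write $r=\min(k,p)$ throughout.

The following informal picture may help. Suppose that $V=1$ and that $X$ is concentrated near $k$ points in high dimension. If the points are nearly orthogonal, a split that cleanly halves the set of groups has gain only about $1/k$. Now suppose that the groups also fall into two families, and that the direction between the families carries variance $\lambda$. A variable having squared correlation $\rho^2$ with the family offers a gain of about $\lambda\rho^2$. It is preferred as soon as $\rho^2$ exceeds $1/(k\lambda)$, even though it cuts through every group. About $k\lambda$ such cuts are needed to learn the family, and each doubles the size of the tree.

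However, $\lambda$ cannot be large. A direction of variance $\lambda$ always produces an axis-parallel split of gain about $\lambda^2$, so $\lambda$ is at most of order $1/\sqrt k$. Thus about $\sqrt k$ levels can be wasted for each bit learnt about the groups, but no more.

\section{Accuracy of CUBT}\label{upper}

We start by bounding the best gain in terms of the Frobenius norm $\|\Sigma_t\|_F$. In the two lemmas and in the proofs of this section we discard constant variables, and translate and scale $X$ so that $\E X=0$ and $V=1$. Set
\[
K_t=\sum_j\frac{\E_tX(j)^4}{\Var X(j)} .
\]
Then $K_t\ge\E_t\|X\|^4\ge v_t^2$ by Cauchy--Schwarz, and $\sum_t\alpha_tK_t\le\kappa$ for disjoint nodes.

\begin{lem}\label{spectral}
Let $\Lambda_t=v_t\big(38+2\log(K_t/v_t^2)\big)$, with $\Lambda_t=0$ if $v_t=0$. At every node,
\[
\|\Sigma_t\|_F^2\le g_t\Lambda_t .
\]
\end{lem}

\begin{remark}\textbf{Intrinsic dimension.}
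Suppose that $d$ eigenvalues carry half of the trace of $\Sigma_t$, and that $P_t$ has kurtosis at most $\kappa$. Applied to $P_t$, the lemma shows that the greedy split removes at least a fraction $c/(d\log2\kappa)$ of $R(t)$. For bounded kurtosis, this is the order $1/d$ that random projection trees achieve \cite{df}, obtained here without any rotation.
\end{remark}

Iterating the lemma shows that the tree competes with principal components. In both theorems below, $P$ has kurtosis at most $\kappa$, $\varepsilon\in(0,1)$, $\omega\ge0$ and $L=\log(2\kappa/\varepsilon)$.

\begin{theo}\label{pca}
Suppose that $\E\operatorname{dist}(X,A)^2\le\omega V$ for an affine subspace $A$ of dimension at most $d$, where $d\ge1$. If
\[
\log(1/\theta)\ge CL^2d\,(1+\omega/\varepsilon),
\]
then every $\theta$-saturated greedy tree satisfies $R(T)\le(\omega+\varepsilon)V$.
\end{theo}

Taking $A$ to be the affine hull of the $k$-means centres gives an exponent of order $r$. To improve on it, we must show that the split chosen by the algorithm tells us something about the groups.

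Let $U$ be the index of an optimal centre nearest to $X$, and let $w_t=\E_t\|X-\E_t(X\mid U)\|^2$. For a split of $t$, define
\[
\delta_t=w_t-qw_{t_l}-(1-q)w_{t_r}=\E_t\|\E_t(X\mid U,b)-\E_t(X\mid U)\|^2 .
\]
Let $h_t$ be the entropy of $b$, and $I_t$ the mutual information of $b$ and $U$, both under $P_t$.

\begin{lem}\label{dich}
Suppose that $v_t>0$, $v_t\ge2w_t$ and $\Lambda_t\le Mv_t$. Then $g_t\ge v_t/(4Mr)$, and every split of largest gain satisfies at least one of
\[
\text{\rm(i)}\quad\delta_t\ge\frac{v_t}{16Mr},
\qquad\qquad
\text{\rm(ii)}\quad I_t\ge\frac{h_t}{32M\sqrt r}.
\]
\end{lem}

Splits of type (i) use up within-group variance, of which there is at most $W_k$. Splits of type (ii) use up the entropy of $U$, which is at most $\log k$. These two budgets give the two terms of our main upper bound.

\begin{theo}\label{main}
Suppose that $W_k\le\omega V$. If
\[
\log(1/\theta)\ge CL^2\Big(\frac{\omega r}{\varepsilon}+\sqrt r\,\log k\Big),
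\]
then every $\theta$-saturated greedy tree satisfies $R(T)\le(\omega+\varepsilon)V$.
\end{theo}

The four statements are proved in the Appendix. Lemma \ref{spectral} adapts to threshold splits the principle that conditioning on a variable reduces variance by its squared covariances, used by Barak, Raghavendra and Steurer \cite{brs}. Averaging over thresholds is also the idea behind the bound on the gain of CART in \cite{kt}. The use of entropy as a budget for successive conditionings follows Raghavendra and Tan \cite{rt}.

\begin{remark}\label{join}\textbf{From leaves to $k$ groups.}
Assign each leaf to the optimal centre nearest to its mean. The resulting partition has deviance at most $R(T)+(\sqrt{R(T)}+\sqrt{W_k})^2\le5(\omega+\varepsilon)V$. Joining the leaves by optimal weighted $k$-means on their means does at least as well.
\end{remark}

\section{Some difficult models}

\subsection{Binary variables}

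In the first family of models each variable takes two values with equal probabilities, so that $\kappa=1$. The groups lie in disjoint boxes, which are the leaves of a small tree. The loss is therefore caused by the greedy choice alone.

\begin{theo}\label{binary}
Let $0<\omega\le1/4$. In each of the following cases there is a distribution with kurtosis $1$ for which some tree with at most $k$ leaves has deviance at most $\omega V$, and which has the stated further property.
\begin{itemize}
\item[\rm(a)] If $r\ge r_0$, the dimension is at most $p$, and $R(T)>V/2$ for every greedy tree whose number of leaves is at most
\[
\exp\big(c\min\{r,\ \omega r+\sqrt r\,\log(2k/r)\}\big).
\]
\item[\rm(b)] If $k\ge k_0$ and $N\ge2$ is given, every greedy tree with at most $N$ leaves has $R(T)\ge\frac14N^{-C/\sqrt k}\,V$.
\end{itemize}
\end{theo}

Since $\omega$ is arbitrary in (b), no number of leaves depending only on $k$ guarantees a bounded ratio $R(T)/W_k$. An additive term such as $\varepsilon V$ in Theorem \ref{main} is thus unavoidable.

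\subsection{Normal mixtures}

Three of the four main simulation models in \cite{fgs} are equally weighted mixtures of spherical normal distributions. The square root already appears in this class.

\begin{theo}\label{normal}
Let $k\ge k_0$ and $0<\sigma\le1/(2k)$. There is an equally weighted mixture of at most $k$ distributions $N(\mu_i,\sigma^2Id)$, in dimension at most $k$, with $\|\mu_i-\mu_j\|\ge1$ for $i\ne j$ and $1\le V\le5/4$, such that every greedy tree with at most $\exp(c\sqrt k)$ leaves has $R(T)>V/2$.
\end{theo}

For this mixture $W_k\le k\sigma^2$, which can be made arbitrarily small. Both constructions are in the Appendix.

\subsection{The number of leaves}

Fix $\kappa\ge1$ and $0<\varepsilon\le1/4$. Consider all distributions in dimension at most $p$ with kurtosis at most $\kappa$ and $W_k\le\omega V$. Let $N^*$ be the least number such that each of them has a greedy tree with at most $N^*$ leaves and deviance at most $(\omega+\varepsilon)V$. Theorems \ref{pca}, \ref{main} and \ref{binary}(a) together give the following.

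\begin{cor}\label{law}
For $r\ge r_0$ and $0<\omega\le1/4$,
\[
c\min\{r,\ \omega r+\sqrt r\log(2k/r)\}\ \le\ \log N^*\ \le\ C_{\kappa,\varepsilon}\min\{r,\ \omega r+\sqrt r\log k\},
\]
where $C_{\kappa,\varepsilon}$ depends only on $\kappa$ and $\varepsilon$.
\end{cor}

The two sides have the same order if $p\le k^{0.99}$, where any fixed power below one would do. They also have the same order if $\omega\ge r^{-1/2}\log k$. Table \ref{tab} shows the case of tight clusters.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Dimension & Worst-case number of leaves\\
\hline
$p\le\log^2k$ & $\exp\Theta(p)$\\
$\log^2k\le p\le k^{0.99}$ & $k^{\Theta(\sqrt p)}$\\
$p\ge k$ & between $\exp\Omega(\sqrt k)$ and $\exp O(\sqrt k\log k)$\\
\hline
\end{tabular}
\caption{The value of $N^*$ when $\omega\le r^{-1/2}$.}\label{tab}
\end{table}

\section{Concluding Remarks}

The forward step of CUBT uses neither the number of groups nor their centres. It nevertheless reaches the $k$-means cost, to any fixed accuracy, at a size that does not grow with the number of variables or observations. That size can be exponential in $\sqrt k$ even when the groups are obvious, because the criterion may prefer weak information about a dominant direction to a clean separation of groups.

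Some questions remain. When $p\ge k$ and the clusters are tight, the two sides of Corollary \ref{law} differ by a factor $\log k$. We have not optimised the dependence on $\varepsilon$ and $\kappa$. The constants in the lower bounds are small, so those bounds describe growth in $k$ and say nothing about a handful of groups. Finally, we give no positive guarantee for the particular dissimilarity used for pruning and joining in \cite{fgs}.

\section{Appendix}

\subsection{Proof of Lemma \ref{spectral}}

Assume $v_t>0$. Let $F_j$ be the distribution function of $X(j)$ under $P_t$, and put $J_j=\int\sqrt{F_j(1-F_j)}\,da$. The $j$th column of $\Sigma_t$ is
\[
\Cov_t(X,X(j))=\int_{\mathbb R}\Cov_t(X,\mathbf 1\{X(j)>a\})\,da .
\]
By the definition of $g_t$, the integrand has norm at most $\sqrt{g_tF_j(a)(1-F_j(a))}$. Hence $\|\Sigma_t\|_F^2\le g_t\sum_jJ_j^2$, and it suffices to prove that $\sum_jJ_j^2\le\Lambda_t$.

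Variables that are constant on $t$ contribute nothing. For the others, let $Z=X(j)-\E_tX(j)$, $s_j^2=\E_tZ^2$, $m_j=\E_tZ^4$ and $G(a)=P_t(|Z|\ge a)$. Then $J_j\le2\int_0^\infty\sqrt G$. Divide this integral at $s_j$ and at $a_j=\sqrt{m_j}/s_j\ge s_j$. The first part is at most $s_j$. So is the last, since $G(a)\le m_j/a^4$. The middle part is at most
\[
\Big(\int_0^\infty aG(a)\,da\Big)^{1/2}\Big(\int_{s_j}^{a_j}\frac{da}a\Big)^{1/2}=\frac{s_j}2\sqrt{\log(m_j/s_j^4)} .
\]
Thus $J_j^2\le s_j^2\big(32+4\log(\sqrt{m_j}/s_j^2)\big)$. Jensen's inequality with weights $s_j^2/v_t$ gives
\[
\sum_jJ_j^2\le v_t\Big(32+2\log\frac{(\sum_j\sqrt{m_j})^2}{v_t^2}\Big).
\]
Finally, $\sum_j\Var X(j)=1$ and $m_j\le16\,\E_tX(j)^4$, so
\[
\Big(\sum_j\sqrt{m_j}\Big)^2\le\sum_j\frac{m_j}{\Var X(j)}\le16K_t .
\]
Since $2\log16<6$, the lemma follows.

\subsection{Proof of Theorem \ref{pca}}

Suppose that $R(T)>\omega+\varepsilon$. Let $T_n$ be $T$ cut at depth $n$, and $R_n=R(T_n)>\omega+\varepsilon$. All sums below are over the leaves of $T_n$. By Jensen's inequality with weights $\alpha_tv_t/R_n$,
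\[
\sum\alpha_t\Lambda_t\le R_n\Big(38+4\log\frac{\sum\alpha_t\sqrt{K_t}}{R_n}\Big)\le MR_n,
\qquad M=38+2\log(\kappa/\varepsilon^2).
\]
Let $\Pi$ be the orthogonal projection onto the linear space parallel to $A$. Lemma \ref{spectral} gives
\[
v_t-\E_t\operatorname{dist}(X,A)^2\le\tr(\Pi\Sigma_t)\le\sqrt d\,\|\Sigma_t\|_F\le\sqrt{d\,g_t\Lambda_t}.
\]
Summing with weights $\alpha_t$ and using Cauchy--Schwarz, we get
\[
\sum\alpha_tg_t\ge\frac{(R_n-\omega)^2}{dMR_n}\ge\frac{R_n-\omega}D,
\qquad D=dM(1+\omega/\varepsilon).
\]
The leaves of $T_n$ that are also leaves of $T$ contribute at most $2^n\theta$ to the left side. The others contribute exactly $R_n-R_{n+1}$.

Put $n_0=\lceil2D\log(1/\varepsilon)\rceil$. The hypothesis on $\theta$ ensures that $2^{n_0}\theta\le\varepsilon/(2D)$. Therefore
\[
R_{n+1}-\omega\le\Big(1-\frac1{2D}\Big)(R_n-\omega)\qquad(n<n_0).
\]
As $R_0=1$, we obtain $R_{n_0}-\omega\le\varepsilon$, a contradiction.

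\subsection{Proof of Lemma \ref{dich}}

The matrix $\Gamma=\Cov_t(\E_t(X\mid U))$ has rank at most $r$ and trace $v_t-w_t\ge v_t/2$. Hence $\|\Gamma\|_F\ge v_t/(2\sqrt r)$. Also $0\preceq\Gamma\preceq\Sigma_t$, so $\|\Gamma\|_F\le\|\Sigma_t\|_F$. Lemma \ref{spectral} yields
\begin{equation}\label{chain}
g_t\ge\frac{\|\Gamma\|_F^2}{Mv_t}\ge\frac{\|\Gamma\|_F}{2M\sqrt r}\ge\frac{v_t}{4Mr}.
\end{equation}
For a split of largest gain, let $\beta=\E_t(b\mid U)$ and $\rho^2=\E_t\beta^2$. We have
\[
\E_t(Xb)=\Cov_t\big(\E_t(X\mid U),\beta\big)+\E_t\big[\big(\E_t(X\mid U,b)-\E_t(X\mid U)\big)b\big].
\]
The squared norms of the two terms are at most $\|\Gamma\|_F\,\rho^2$ and $\delta_t$, and one of them is at least $g_t/4$. By (\ref{chain}), either (i) holds or $\rho^2\ge1/(8M\sqrt r)$.

It remains to show that $I_t\ge\rho^2h_t/4$. By symmetry assume $q\le1/2$. Taylor's formula for the Kullback--Leibler divergence between Bernoulli laws gives
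\[
\mathrm{kl}(x,q)=(x-q)^2\int_0^1\frac{1-s}{y_s(1-y_s)}\,ds,\qquad y_s=q+s(x-q).
\]
Since $y_s(1-y_s)\le\min(1/4,\,q+s)$, the integral is at least $2$ and at least $\log(1/q)-1$. It is therefore at least $(1+\log(1/q))/2$. Substitute $x=P_t(X\in t_l\mid U)$, which has mean $q$ and variance $\rho^2q(1-q)$, and take expectations:
\[
I_t\ge\tfrac12\rho^2q(1-q)\big(1+\log(1/q)\big)\ge\rho^2h_t/4 .
\]
The last step uses $h_t\le q(1+\log(1/q))$.

\subsection{Proof of Theorem \ref{main}}

Put $\eta=\varepsilon/8$. If $\omega>\eta$, apply Theorem \ref{pca} to the affine hull of the optimal centres, noting that $r(1+\omega/\varepsilon)\le9\omega r/\varepsilon$. Assume now that $\omega\le\eta$, and define
\begin{gather*}
\gamma=\eta^2/\kappa,\qquad K=\kappa/\gamma,\qquad M=38+2\log(K/\eta^2),\qquad n_0=\lfloor16Mr\omega/\eta\rfloor+1,\\
H_0=16Mr\omega/\eta+32M\sqrt r\log k,\qquad H=3H_0\lceil\log_2(1/\gamma)\rceil .
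\end{gather*}
Both $M$ and $\lceil\log_2(1/\gamma)\rceil$ are at most $CL$. The hypothesis therefore ensures that
\begin{equation}\label{theta}
\theta<e^{-H}\eta/(4Mr).
\end{equation}
By (\ref{small}), disjoint nodes of total probability at most $\gamma$ have total deviance at most $\eta$.

Descend $T$ from the root, and stop each branch at the first node $t$ where one of the following holds:
\begin{itemize}
\item[(A)] $v_t<2w_t$ or $v_t<\eta$;
\item[(B)] $K_t>K$;
\item[(C)] $\alpha_t<e^{-H}$;
\item[(D)] (A)--(C) fail, and the split of $t$ is the $n_0$th on the branch that satisfies (i) of Lemma \ref{dich}.
\end{itemize}
Where (A)--(C) fail, Lemma \ref{dich} applies and $\alpha_tg_t>\theta$ by (\ref{theta}). Such a node is not a leaf of $T$. Hence every branch stops inside $T$, and we obtain a subtree $T'$ with $R(T)\le R(T')$. We bound the four kinds of leaves of $T'$ in turn.

Splitting $t$ lowers $\sum\alpha_tw_t$ by $\alpha_t\delta_t\ge0$, and this sum is at most $\omega$ at the root. So the leaves of kind (A) have deviance at most $2\omega+\eta\le3\eta$.

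The leaves of kind (B) have probability at most $\kappa/K=\gamma$, and hence deviance at most $\eta$.

For (D), let $\mathcal A_i$ consist of the nodes of $T'$ at which (A)--(C) fail and whose split in $T$ is the $i$th on their branch to satisfy (i). These nodes are disjoint, and each node of $\mathcal A_{i+1}$ lies inside a node of $\mathcal A_i$. Their total deviance $R(\mathcal A_i)$ is thus non-increasing in $i$, and
\[
n_0R(\mathcal A_{n_0})\le\sum_{i\le n_0}R(\mathcal A_i)\le16Mr\sum_{t\text{ split in }T}\alpha_t\delta_t\le16Mr\omega .
\]
So the leaves of kind (D) have deviance at most $\eta$.

For (C), let $t'$ be the leaf of $T'$ that contains $X$, and fix a node $t$ of $T'$. Let $u$ run over the internal nodes of $T'$ on the path from $t$ to $t'$. At most $n_0-1$ of them satisfy (i), and each of these has $h_u\le1$. The others satisfy (ii). By the chain rule, $\E_t\sum_uI_u$ is the mutual information of $U$ and $t'$ under $P_t$, which is at most $\log k$. Consequently
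\begin{equation}\label{entropy}
\E_t\log(\alpha_t/\alpha_{t'})=\E_t\sum_uh_u\le n_0-1+32M\sqrt r\log k\le H_0 .
\end{equation}

Next, no split of $T'$ is very unbalanced. Let $q\le1/2$ be the smaller conditional probability in the split of $u$. We have $\E_u\|X-\E_uX\|^4\le16K$, so H\"older's inequality gives
\[
\frac{\eta}{4Mr}\le g_u\le\frac{(16K)^{1/2}q^{3/2}}{q(1-q)}\le8\sqrt{Kq}.
\]
Hence $\log(1/q)\le2\log(32Mr)+M/2\le H_0$.

Let $E_i$ be the event $\{\alpha_{t'}<e^{-3iH_0}\}$. Markov's inequality and (\ref{entropy}) at the root give $P(E_1)\le1/3$. On $E_i$, let $t$ be the first node of the path with $\alpha_t<e^{-3iH_0}$. By the last paragraph, $\alpha_t\ge e^{-(3i+1)H_0}$. Thus $E_{i+1}$ requires $\log(\alpha_t/\alpha_{t'})>2H_0$, which by (\ref{entropy}) has probability at most $1/2$ given $t$. It follows that $P(E_i)\le2^{-i}$. The leaves of kind (C) therefore have probability at most $\gamma$ and deviance at most $\eta$.

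Altogether, $R(T)\le6\eta<\varepsilon$.

\subsection{A lemma on sign matrices}

Both lower bounds use $d$ points whose coordinates have prescribed means and are nearly uncorrelated.

\begin{lem}\label{signs}
Let $d$ be sufficiently large, and let $a_1,\dots,a_d\in[-1/2,1/2]$ be such that each $d(1+a_l)/2$ is an integer. There are $y_1,\dots,y_d\in\{-1,1\}^d$ with $|\langle y_z,y_{z'}\rangle|\le d/2$ for $z\ne z'$ and such that, for $z$ uniform on $\{1,\dots,d\}$ and every $l$,
\[
\E y_z(l)=a_l,\qquad\sum_{l'\ne l}\Cov\big(y_z(l),y_z(l')\big)^2\le32 .
\]
\end{lem}

\begin{proof}
We use Hoeffding's inequality \cite{hoeffding}: a sum of at most $d$ terms in $[-1,1]$, either independent or sampled without replacement, differs from its mean by $x$ or more with probability at most $2e^{-x^2/(2d)}$.

Choose the columns $(y_z(l))_z$ independently, each uniform among the sign vectors with average $a_l$. The covariance of columns $l$ and $l'$ is $c_{ll'}=(2/d)\sum_{z\in A}(y_z(l)-a_l)$, where $A$ is the set of positive entries of column $l'$. Given column $l$, these covariances are independent and satisfy $P(|c_{ll'}|\ge x)\le2e^{-dx^2/8}$. Hence $\E e^{dc_{ll'}^2/16}\le3$. The bound $32$ therefore fails for some $l$ with probability at most $d\,3^de^{-2d}$.

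For $z\ne z'$, the products $y_z(l)y_{z'}(l)$ are independent in $l$, with means $(da_l^2-1)/(d-1)\in[-1/4,1/4]$. So the bound on inner products fails with probability at most $d^2e^{-d/32}$. Both probabilities tend to zero.
\end{proof}

\subsection{Proof of Theorem \ref{binary}}

\emph{The model.} Let $Q$ be a large power of two, $d=Q^4=2^w$ and $\lambda=Q/32$. Positive integers $m$ and $n$ will be chosen at the end, with $2^md\le k$.

Let $\xi_1,\xi_2,\dots$ be independent fair signs, with partial sums $S_e$. Set $\nu_0=0$, and let $\nu_j$ be the first time $e>\nu_{j-1}$ with $|S_e-S_{\nu_{j-1}}|=\lambda$. Then $s_j=(S_{\nu_j}-S_{\nu_{j-1}})/\lambda$, $j\ge1$, are independent fair signs. Put $s_j=1$ for $j\le0$.

Index the coordinates of $\mathbb R^d$ by the subsets $l$ of $\{1,\dots,w\}$, and let
\[
u_j(l)=\prod_{i\in l}s_{j-i}.
\]
The vector $u_j$ depends only on the \emph{window} $(s_{j-1},\dots,s_{j-w})$. Distinct windows give orthogonal vectors, each of squared norm $d$. For fixed $l$, the variables $s_ju_j(l)$, $j\ge1$, are independent fair signs. Define
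\[
\psi_j(l)=\mathbf 1\Big\{\Big|\sum_{i=1}^hs_iu_i(l)\Big|\le\frac Q4\ \text{ for all }h\le j-w-1\Big\},
\]
\[
f_j(l)=u_j(l)\psi_j(l),\qquad\Theta=\sum_{j=1}^ms_jf_j .
\]
Each $\psi_j(l)$ is non-increasing in $j$, and $|\Theta(l)|\le Q/4+w+1\le Q/2$.

For every value of $(s_1,\dots,s_m)$, take the points of Lemma \ref{signs} with $a_l=\Theta(l)/Q$. Given the whole sequence $\xi$, let $Y$ be uniform on the corresponding $d$ points. Choose $\omega/n\ge\sigma_1^2>\dots>\sigma_n^2>\omega/(2n)$, and put
\[
X=\big(Y/\sqrt d,\ \sigma_1\xi_1,\dots,\sigma_n\xi_n\big).
\]
Since $\E\Theta=0$, each $Y(l)$ is a fair sign. Thus $X$ has kurtosis $1$, and $1\le V\le5/4$. The vector $Y$ takes at most $k$ values. Splitting on its coordinates until it is constant gives a tree with at most $k$ leaves and deviance at most $\sum\sigma_e^2\le\omega V$.

Call a node an \emph{atom of level $i$} if it is defined by fixing $\xi_1,\dots,\xi_i$. In an atom, $|\E_tY(l)|\le1/2$, so $\Var_tY(l)\ge3/4$ and $v_t\ge3/4$. We compare the two kinds of split at an atom $t$ of level $i<n$.

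\medskip
\emph{Splits on $\xi$.} Let $\phi_e=f_j$ if $\nu_{j-1}<e\le\nu_j$ with $j\le m$, and $\phi_e=0$ if $e>\nu_m$. Then $\phi_e$ is a function of $\xi_1,\dots,\xi_{e-1}$, its norm is non-increasing in $e$, and
\[
\Theta=\lambda^{-1}\sum_{e\ge1}\xi_e\phi_e .
\]
This series of martingale differences converges in $L^2$, since $\E\nu_m<\infty$. Hence $\E_t(Y\xi_e)=\E_t\phi_e/(Q\lambda)$ for $e>i$. As $Q^2\lambda^2=d/1024$, the split on $\xi_e$ has gain
\begin{equation}\label{decoy}
\sigma_e^2+1024\,\|\E_t\phi_e\|^2/d^2 .
\end{equation}
Because $\phi_{i+1}$ is constant on $t$, the unique maximum over $i<e\le n$ is at $e=i+1$.

\medskip
\emph{Splits on $Y$.} We first show that, for every $l$,
\begin{equation}\label{offdiag}
\Big(\sum_{l'\ne l}\Cov_t\big(\Theta(l),\Theta(l')\big)^2\Big)^{1/2}\le4.5\sqrt d .
\end{equation}
If $\nu_m\le i$ on $t$, then $\Theta$ is constant there. Otherwise let $\nu_{j_0-1}\le i<\nu_{j_0}$, with $j_0\le m$. Under $P_t$, the signs before $s_{j_0}$ are constant. The signs after it are fair, and independent of each other and of $s_{j_0}$. Therefore
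\[
\Cov_t(\Theta)=\Var_t(s_{j_0})\,f_{j_0}f_{j_0}^\top+\sum_{j_0<j\le m}\E_t(f_jf_j^\top).
\]
If $j>j_0+w$, the window of $u_j$ is uniform and independent of $\psi_j$. The $j$th term is then diagonal. If $j_0\le j\le j_0+w$, then $\psi_j$ is constant on $t$, and each value of the window has probability at most $2^{-(j-j_0-1)_+}$. By orthogonality,
\[
\|\E_t(u_j(l)u_j)\|^2\le d\,2^{-(j-j_0-1)_+}.
\]
The triangle inequality gives (\ref{offdiag}), since $1+\sum_{h\ge0}2^{-h/2}<4.5$.

Now $\Cov_t(Y)=\E_t\Cov(Y\mid\xi)+\Cov_t(\Theta)/\sqrt d$. Lemma \ref{signs} and (\ref{offdiag}) give
\[
\|\Cov_t(Y,Y(l))\|^2\le1+(\sqrt{32}+4.5)^2\le105 .
\]
By Bessel's inequality, $\sum_{e>i}\Cov_t(\xi_e,Y(l))^2\le\E_t\Theta(l)^2/Q^2\le1/4$. So the split on $Y(l)$ has gain
\begin{equation}\label{true}
\frac{\|\Cov_t(X,Y(l))\|^2}{\Var_tY(l)}\le\frac{140}d+\frac{\sigma_{i+1}^2}3 .
\end{equation}

\medskip
\emph{The greedy tree.} By (\ref{decoy}) and (\ref{true}), the split on $\xi_{i+1}$ is the only greedy split at $t$ whenever
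\begin{equation}\label{wins}
\|\phi_{i+1}\|^2\ge d/2\qquad\text{or}\qquad\sigma_{i+1}^2\ge256/d .
\end{equation}
Let $G$ be the event that (\ref{wins}) holds for all $i<n$, and let $T$ be a greedy tree with at most $N$ leaves. On $G$, the path of $X$ runs through atoms until it reaches a leaf or level $n$. At most $N$ atoms of level $n$ are nodes of $T$, and each has probability $2^{-n}$. Hence
\begin{equation}\label{lower}
R(T)\ge\tfrac34\big(P(G)-N2^{-n}\big).
\end{equation}

\medskip
\emph{Part (a).} Take the largest power of two $Q$ with $2Q^4\le r$, so that $r/32<d\le r/2$. Set
\[
m=\min\big\{\lfloor\log_2(k/d)\rfloor,\ Q^2/2048\big\},\qquad
n=\max\big\{\lfloor m\lambda^2/64\rfloor,\ \lfloor\omega d/512\rfloor\big\}.
\]
Then $n\le d$, so the dimension is at most $2d\le p$. Also $\lfloor\log_2(k/d)\rfloor\ge\frac12\log_2(2k/r)$. For $r\ge r_0$ it follows that
\[
n-5\ge c\min\{r,\ \omega r+\sqrt r\log(2k/r)\}.
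\]

If $n=\lfloor\omega d/512\rfloor$, the second condition in (\ref{wins}) always holds and $P(G)=1$. Otherwise $n\le m\lambda^2/64$, and $G$ can fail only if $\nu_m\le n$ or $\|f_m\|^2<d/2$.

The increments $S_{\nu_j\wedge n}-S_{\nu_{j-1}\wedge n}$, $j\le m$, are orthogonal, and their sum has second moment at most $n$. Each has square $\lambda^2$ on $\{\nu_m\le n\}$. Thus $P(\nu_m\le n)\le n/(m\lambda^2)\le1/64$. Kolmogorov's inequality gives $P(\psi_m(l)=0)\le16m/Q^2\le1/128$, so $P(\|f_m\|^2<d/2)\le1/64$ by Markov's inequality.

In both cases $P(G)\ge31/32$. For $N\le2^{n-5}$, (\ref{lower}) gives $R(T)\ge45/64>V/2$.

\medskip
\emph{Part (b).} Take the largest power of two $Q$ with $2Q^4\le k$, and set $m=1$ and $n=\lceil2\log_2(2N)\rceil$. Since $\|f_1\|^2=d$, the event $G$ contains $\{\nu_1>n\}$. With $a=\pi/(2\lambda)$, the martingale $\cos(aS_e)/(\cos a)^e$ starts at $1$ and vanishes at time $\nu_1$. Stopping it at $\nu_1\wedge n$ gives
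\[
P(G)\ge(\cos a)^n\ge e^{-3n/\lambda^2}\ge2^{-n/2}\ge2N2^{-n}.
\]
By (\ref{lower}), $R(T)\ge\frac38e^{-3n/\lambda^2}$. The claim follows from $n\le5\log_2N$, $\lambda^2\ge c\sqrt k$ and $V\le5/4$.

\subsection{Proof of Theorem \ref{normal}}

\emph{The model.} Take the largest power of two $Q$ with $2Q^4\le k$. Put $d=Q^4$, $\rho=32/Q$ and $n=\lfloor2^{-13}\rho^{-2}\rfloor$. For large $k$ we have $\rho\le1$ and $c\sqrt k\le n\le d$. Also $\sigma\le1/(4d)$.

Take $y_1,\dots,y_d$ from Lemma \ref{signs} with all $a_l=1/Q$. Let $s$ be a fair sign, $z$ uniform on $\{1,\dots,d\}$, and $Z'$, $Z''$ standard normal in $\mathbb R^d$ and $\mathbb R^n$, all independent. Define
\[
Y=sy_z,\qquad Z=\rho s(1,\dots,1)+Z'',\qquad X=\big(Y/\sqrt d+\sigma Z',\ \sigma Z\big).
\]
This is an equally weighted mixture of $2d\le k$ spherical normal distributions. Its means are at mutual distance at least $1$, by the bound on inner products. Moreover $1\le V\le1+3d\sigma^2\le5/4$.

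\medskip
\emph{Truncated normal variables.} A $N(\mu,1)$ variable conditioned on an interval has variance at most $1$ \cite{bl}. For a fixed interval these laws form an exponential family in $\mu$. The mean is therefore $1$-Lipschitz in $\mu$, and the logarithm of the moment generating function has second derivative at most $1$. The latter gives tails at most $2e^{-x^2/2}$ about the mean, so the fourth central moment is at most $16$.

Let $F(\mu)$ be the probability of a fixed subinterval. Then $F'$ is the covariance between the variable and the indicator of that subinterval, and H\"older's inequality gives $|F'|\le2F^{3/4}$. Integrating over $[-\rho,\rho]$, we get $|F(\rho)^{1/4}-F(-\rho)^{1/4}|\le\rho$. Hence
\begin{equation}\label{trunc}
|F(\rho)-F(-\rho)|\le4\rho\,\max\{F(\rho),F(-\rho)\}^{3/4}.
\end{equation}

\medskip
\emph{The greedy split.} Let $t$ be a node of depth less than $n$ defined by splits on $Z$ only, and suppose that $x_t=\E_ts$ lies in $[-1/2,1/2]$. Under $P_t$, the variables $z$, $Z'$ and $(s,Z)$ remain independent. Given $s$, the coordinates of $Z$ are independent truncated normal variables. Each therefore has variance at most $1+\rho^2\le2$ under $P_t$. For every split of $t$ it follows that
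\begin{equation}\label{perturb}
\big|\sqrt d\,\|\E_t(Xb)\|-\|\E_t(Yb)\|\big|\le\sqrt d\,\sigma\sqrt{d+2n}<1/2 .
\end{equation}

Consider first a split on one of the first $d$ variables, say $l$. Then $\E_t(Yb)=\E_t(Y\beta)$, where $\beta=\E_t(b\mid Y(l))$ is a centred affine function of $Y(l)$ with variance at most $1$. For $l'\ne l$,
\[
\Cov_t(Y(l),Y(l'))=\Cov(y_z(l),y_z(l'))+(1-x_t^2)/\sqrt d .
\]
Since $\Var_tY(l)\ge3/4$, we get $\|\E_t(Yb)\|^2\le\frac43\big(1+(\sqrt{32}+1)^2\big)<8^2$.

Consider next a split on $Z$. Let $q\le1/2$ be the conditional probability of its smaller side, and $q_\pm$ the same probability given $s=\pm1$. Then
\[
\|\E_t(Yb)\|=Q\,|\E_t(sb)|,\qquad
|\E_t(sb)|=\frac{(1-x_t^2)\,|q_+-q_-|}{2\sqrt{q(1-q)}} .
\]
Some coordinate of $Z$ has not yet been used. Splitting it at zero gives $|q_+-q_-|\ge\rho/2$, and so $\|\E_t(Yb)\|\ge3Q\rho/8=12$. By (\ref{perturb}), every greedy split has $\|\E_t(Yb)\|\ge11$. It is therefore a split on $Z$, with $|\E_t(sb)|\ge\rho/3$.

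On the other hand, $P_t(s=\pm1)\ge1/4$ implies $q_\pm\le4q$, and (\ref{trunc}) gives $|\E_t(sb)|\le8\rho q^{1/4}$. Every greedy split at $t$ thus satisfies
\begin{equation}\label{balanced}
q\ge q_0:=24^{-4},\qquad(\E_t(sb))^2\le64\rho^2 .
\end{equation}

\medskip
\emph{The greedy tree.} In a greedy tree with $N$ leaves, follow the path of $X$ until it reaches a leaf, depth $n$, or a node with $|x_t|>1/2$. Along this path $x_t$ is a martingale started at zero, whose increments have conditional variance $(\E_t(sb))^2$. By (\ref{balanced}) and Chebyshev's inequality, the path stops with $|x_t|>1/2$ with probability at most $256\rho^2n\le1/32$. It stops at depth $n$ with probability at most $N(1-q_0)^n$.

In the remaining case $X$ lies in a leaf defined by $Z$ only, where $v_t\ge3/4$. If $N\le e^{q_0n}/32$, we conclude that $R(T)\ge45/64>V/2$. Since $n\ge c\sqrt k$, the theorem follows.

\end{document}
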